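# Estimation of error variance with stationary covariates

Claude

*Autonomous unpublished manuscript*

## Summary

We study how accurately the error variance of a linear model can be estimated from $n$ observations, without sparsity, when the $p$ covariates have an unknown Toeplitz covariance matrix and $p/n\to\tau\in(0,\infty)$. Accuracy is measured relative to the variance of the response. For Gaussian data with covariate condition number at most $\kappa$, the minimax rate in probability is $n^{-1/2}$ for every $\kappa$ if $\tau<2$. If $\tau>2$, it is $\min(1,n^{-1/2}+\kappa n^{-3/2})$, up to a power of $\log n$ in the term involving $\kappa$. With no bound on $\kappa$, uniformly consistent estimation from Gaussian data is possible if and only if $2n-p\to\infty$. The upper bounds for $\tau\neq2$ are attained by explicit estimators, for which normality can be replaced by a fourth-moment condition on quadratic forms.

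*Some key words*: High dimension; Minimax lower bound; Ridge regression; Toeplitz matrix; Variance estimation.

## 1. Introduction

The error variance sets the scale of tests and prediction intervals in linear regression. Once the covariates outnumber the observations, least squares leaves no residuals from which to estimate it. What can be done instead depends on what is known about the covariates.

We observe $n$ independent copies of $(x,y)$, where

$$y=x^{\mathrm T}\beta+\varepsilon. \tag{1}$$

The covariate $x\in\mathbb R^p$ has unknown mean and unknown positive-definite covariance matrix $\Sigma$. The error $\varepsilon$ is uncorrelated with $x$ and has mean zero and variance $\sigma^2>0$. Write $v=\mathrm{var}(y)$, and let $\kappa(\Sigma)$ be the condition number of $\Sigma$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\mathrm F}$.

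For sparse $\beta$, estimators of $\sigma^2$ were given by Fan et al. (2012) and Sun & Zhang (2012). For dense $\beta$, Gaussian data and known $\Sigma$, Dicker (2014) obtained the rate $n^{-1/2}$ whenever $p=O(n)$. He and Verzelen & Gassiat (2018) also considered substituting an estimate of $\Sigma$, and such estimates are available for Toeplitz matrices (Cai et al., 2013; Eldar et al., 2020). However, the plug-in bound of Verzelen & Gassiat (2018, Proposition 4.1) is no better than $\kappa(\Sigma)n^{-1/2}$ when $p\asymp n$. For unstructured, well-conditioned $\Sigma$, Kong & Valiant (2018) obtained consistency with $p>n$, and Lu (2026) showed that a single coefficient cannot be estimated at rate $n^{-1/2}$ when $p/n\to\tau>1$.

Liu et al. (2020) proposed an estimator based on ridge regression with penalty $\eta$. Their centred limit theorem assumes that $\kappa(\Sigma)$ is bounded and that $n^{1/2}\eta\|\beta\|^2\to0$. Their numerical study uses stationary moving-average covariates, for which they report that several competitors suffer from poor estimates of $\Sigma^{-1}$.

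This note determines how far those two conditions can be relaxed, by any method, for stationary covariates. If $\tau<2$, neither is needed for an error of order $vn^{-1/2}$. If $\tau>2$, then up to logarithmic factors that rate survives until $\kappa(\Sigma)$ reaches $n$, and consistency until it reaches $n^{3/2}$. An example with nearly periodic covariates shows that these exponents and the threshold $\tau=2$ cannot be improved. All proofs are in the Supplementary Material below.

## 2. Estimation

Let $X$ be the $n\times p$ design matrix and $Y$ the response vector. The estimator of Liu et al. (2020) can be written as

$$\hat\sigma_{\mathrm R}^2=\frac{Y^{\mathrm T}(XX^{\mathrm T}+n\eta I)^{-1}Y}{\mathrm{tr}\{(XX^{\mathrm T}+n\eta I)^{-1}\}}.$$

A small penalty does not remove its bias when $\tau>1$.

**Proposition 1.** *Let $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ be independent, let $\sigma$ and $\|\beta\|$ be fixed, and let $p/n\to\tau\in(1,\infty)$. If $0\leqslant\eta=o_{\mathrm p}(1)$, then $\hat\sigma_{\mathrm R}^2\to\sigma^2+(1-\tau^{-1})\|\beta\|^2$ in probability.*

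Thus $\eta\|\beta\|^2\to0$ does not by itself give consistency, and we turn to two other estimators.

The first uses reflection. Let $x^+$ have coordinates $x_j+x_{p+1-j}$ for $j\leqslant p_+=\lceil p/2\rceil$, and let $x^-$ have coordinates $x_j-x_{p+1-j}$ for $j\leqslant p_-=\lfloor p/2\rfloor$. If $\Sigma$ is Toeplitz, these two vectors are uncorrelated. Let $s_\pm^2$ be the residual mean square, on $n-1-p_\pm$ degrees of freedom, from regressing $y$ on an intercept and $x^\pm$. With $s_y^2$ the sample variance of $y$, put

$$\hat\sigma_1^2=s_+^2+s_-^2-s_y^2. \tag{2}$$

The second estimator applies for every $\tau$. For a positive-definite $B$, give the symmetric matrices the inner product $\mathrm{tr}(B^{-1}AB^{-1}A')$, with norm $\|\cdot\|_B$. Let $\Pi_B$ be the orthogonal projection onto the symmetric Toeplitz matrices, and let $T_1,\ldots,T_p$ be an orthonormal basis of that subspace. Define

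$$V(B)=\sum_{l=1}^pT_lB^{-1}T_l,\qquad\text{so that}\quad \mathrm{tr}\{B^{-1}V(B)\}=p. \tag{3}$$

Put $n_0=\lfloor n/20\rfloor$, $m=\lceil6\log n\rceil$, $\eta_n=n^{-1}\log^3n$ and $\delta_n=n^{-1/2}\log^5n$. All batches used below are disjoint.

*Step 1.* Replace the sample by the differences of $\lfloor n/2\rfloor$ disjoint pairs, divided by $2^{1/2}$. Let $b$ be twice the average of $\|x\|^2$ over a batch of size $n_0$. Add independent $N(0,bn^{-3}I)$ noise to every remaining covariate vector.

*Step 2.* Set $B_0=bI$. For $j=0,\ldots,m-1$, let $\hat\Sigma_j$ be the average of $P\,1(\|P\|_{B_j}\leqslant n^{3/4})$ over a batch of size $\lfloor n_0/m\rfloor$, where $P=\Pi_{B_j}(xx^{\mathrm T})$. Set

$$B_{j+1}=\hat\Sigma_j+B_j/8+\eta_nV(B_j). \tag{4}$$

*Step 3.* Let $B=B_m$ and $W=\eta_n\sum_{j=0}^m2^{j-m}V(B_j)$. Take an orthonormal eigenbasis of $B^{-1/2}WB^{-1/2}$. Let the columns of $Q_1$ be the $k$ eigenvectors with eigenvalue above $1/8$, and let those of $Q_0$ be the others. Put

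$$u=Q_0^{\mathrm T}B^{-1/2}x,\qquad w=Q_1^{\mathrm T}B^{-1/2}x,\qquad f=(y,w^{\mathrm T})^{\mathrm T}.$$

*Step 4.* For $j=1,\ldots,m$, let $\bar P_j$ be the average of $\Pi_B(xx^{\mathrm T})$ over a batch of size $N_j=\lfloor n_0/j^2\rfloor$. Put

$$D_j=I-Q_0^{\mathrm T}B^{-1/2}\bar P_jB^{-1/2}Q_0,\qquad \hat\Omega=I+\sum_{l=1}^mD_1\cdots D_l.$$

*Step 5.* Let $\hat C_1$ and $\hat C_2$ be the averages of $uf^{\mathrm T}$ over two batches of size $n_0$, and let $\hat F$ be the average of $ff^{\mathrm T}$ over the first of them. With $\hat\Gamma$ the symmetric part of $\hat F-\hat C_1^{\mathrm T}\hat\Omega\hat C_2$, define

$$\hat\sigma_2^2=\min_{t\in\mathbb R^k}\{(1,-t^{\mathrm T})\hat\Gamma(1,-t^{\mathrm T})^{\mathrm T}+\delta_n\|t\|^2\}. \tag{5}$$

If any step is undefined, set $\hat\sigma_2^2=0$.

The recursion (4) adds a matrix-valued ridge shaped by the sampling variability of $\hat\Sigma_j$. It approximately whitens all but $k=O(\log^4n)$ directions. The whitened part $u$ is then eliminated with negligible bias, and only the remainder $w$ is penalized in (5).

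We use the following assumptions.

*Assumption 1.* The ratio $p/n$ tends to $\tau\in(0,\infty)$.

*Assumption 2.* Let $\zeta$ be the centred version of $(x^{\mathrm T},y)^{\mathrm T}$. For a constant $\nu\geqslant2$ and every symmetric matrix $A$,

$$\mathrm{var}(\zeta^{\mathrm T}A\zeta)\leqslant\nu\,\mathrm{tr}[\{A\,\mathrm{var}(\zeta)\}^2]. \tag{6}$$

*Assumption 3.* The matrix $\Sigma$ is Toeplitz.

*Remark 1.* Gaussian data satisfy (6) with $\nu=2$. Assumptions 2 and 3 of Liu et al. (2020) imply (6) with $\nu=\max\{2,2+\Delta,E(\varepsilon^4)/\sigma^4-1\}$, where $3+\Delta$ is the fourth moment of their components. No smoothness of a spectral density, decay of correlations or eigenvalue bound is assumed. Apart from $\tau$ and $\nu$, the model may change arbitrarily with $n$, so the bounds below are uniform.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\tau<2$. Then $\hat\sigma_1^2-\sigma^2=O_{\mathrm p}(vn^{-1/2})$. For Gaussian data satisfying Assumption 3, and any $n\geqslant p_++2$, the estimator is unbiased and $\mathrm{var}(\hat\sigma_1^2)\leqslant18v^2/(n-1-p_+)$.*

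**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then*

$$\hat\sigma_2^2-\sigma^2=O_{\mathrm p}\big(vn^{-1/2}+\|\Sigma\|\,\|\beta\|^2n^{-3/2}\log^{12}n\big).$$

*Remark 2.* Since $\|\Sigma\|\|\beta\|^2\leqslant\kappa(\Sigma)v$, the error of $\hat\sigma_2^2$ is $O_{\mathrm p}(vn^{-1/2})$ for every $\beta$ as soon as $\kappa(\Sigma)\leqslant n/\log^{12}n$. The estimator does not need to know $\kappa(\Sigma)$, $\|\beta\|$ or $\nu$.

*Remark 3.* Several ingredients are borrowed. The splitting behind (2) is classical (Cantoni & Butler, 1976) and was used to save samples in array processing by Nitzberg (1980). Fan et al. (2019) estimated a related functional block by block. Weighted projection onto a linear covariance structure goes back to Anderson (1973), and recursive preconditioning was used by Kamath et al. (2019), among others. Unbiased estimation of a polynomial approximation to an inverse appears in Agarwal et al. (2017) and Kong & Valiant (2018). The step specific to Toeplitz matrices is Lemma 3, which bounds $\|V(B)\|/\|B\|$ with only polylogarithmic dependence on $\kappa(B)$.

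## 3. Lower bound

For $1\leqslant\kappa\leqslant\infty$, let $\mathcal G(\kappa)$ be the set of jointly Gaussian models (1) with $\Sigma$ Toeplitz and $\kappa(\Sigma)\leqslant\kappa$. Let $r_n(\kappa)$ be the infimum of those $r$ for which some estimator, possibly randomized, satisfies

$$\sup_{\mathcal G(\kappa)}\mathrm{pr}(|\hat\sigma^2-\sigma^2|>rv)\leqslant1/4.$$

Below, $c$ and $C$ are positive constants depending only on $\tau$ and $\nu$.

**Theorem 3.** *Suppose that Assumption 1 holds. For all large $n$ and all $\kappa\geqslant1$:*

(i) *$r_n(\kappa)\geqslant cn^{-1/2}$;*

(ii) *if $\tau>2$, then $r_n(\kappa)\geqslant c\min(1,\kappa n^{-3/2})$;*

(iii) *$r_n(\infty)\geqslant c\{1+(n-p/2)_+\}^{-1/2}$.*

**Corollary 1.** *Suppose that Assumption 1 holds. If $\tau<2$, then $r_n(\kappa)\asymp n^{-1/2}$ uniformly in $\kappa$. If $\tau>2$, then for all large $n$ and all $\kappa$,*

$$c\min(1,n^{-1/2}+\kappa n^{-3/2})\leqslant r_n(\kappa)\leqslant C\min(1,n^{-1/2}+\kappa n^{-3/2}\log^{12}n).$$

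*For every $\tau$, we have $r_n(\infty)\asymp\{1+(n-p/2)_+\}^{-1/2}$, which tends to zero if and only if $2n-p\to\infty$.*

*Remark 4.* In the example behind Theorem 3, the first and last covariates nearly coincide. Their difference is a small, unknown combination of about $p/2$ contrasts of the other covariates, plus an innovation with variance of order $1/\kappa$. The response depends on $x$ only through this innovation. When $\tau>2$, the unknown combination conceals a change of order $n^{-3/2}$ in the innovation variance.

*Remark 5.* The example has $v=1$, $\|\Sigma\|\leqslant8$ and $\|\beta\|^2\leqslant\kappa/8$, so it also limits how far a condition on the signal can be weakened. Consider Gaussian models with Toeplitz $\Sigma$, $\tau>2$, $v=1$, $\|\Sigma\|\leqslant8$ and $\|\beta\|\leqslant R_n$. The rate $n^{-1/2}$ is attainable if $R_n^2\leqslant n/\log^{12}n$, and is unattainable if $R_n^2/n\to\infty$.

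## 4. Discussion

With known $\Sigma$, the Gaussian rate is $n^{-1/2}$ whatever the condition number. The term $\kappa n^{-3/2}$ is therefore the price of not knowing the autocovariances, and no price in rate is paid when $\tau<2$.

Several questions are not settled here. The logarithmic gap remains, as does the rate at $\tau=2$ for general finite $\kappa$, and we have not derived limiting distributions. The least favourable covariates are correlated at lag $p-1$, so short moving averages may be easier. Finally, although $\hat\sigma_1^2$ needs only two least squares fits, the constants and sample splitting in $\hat\sigma_2^2$ were chosen for the proof, and we make no claim about its performance in small samples.

## Supplementary material

### S1. Preliminaries

Throughout, $n$ is large, and $A\preceq A'$ means that $A'-A$ is positive semidefinite.

Property (6) is preserved by linear maps. It is also preserved by concatenating independent centred vectors. Indeed, after whitening, the three terms of the partitioned quadratic form are uncorrelated, and the cross term has variance $4\|A_{12}\|_{\mathrm F}^2\leqslant2\nu\|A_{12}\|_{\mathrm F}^2$. For linear forms $g,g'$ in $\zeta$, it gives $\mathrm{var}(gg')\leqslant\nu\,\mathrm{var}(g)\mathrm{var}(g')$.

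We also use the following bound (Davidson & Szarek, 2001). With probability at least $1-2e^{-t^2/2}$, the $\min(n,d)$ singular values of an $n\times d$ standard normal matrix lie in

$$[\,|n^{1/2}-d^{1/2}|-t,\ n^{1/2}+d^{1/2}+t\,]. \tag{S1}$$

*Proof of Proposition 1.* By (S1), the eigenvalues of $XX^{\mathrm T}/n$ lie in $[c,C]$ with probability tending to one. Setting $\eta=0$ therefore changes the numerator and denominator by factors $1+o_{\mathrm p}(1)$. The Marchenko–Pastur law gives $\mathrm{tr}\{(XX^{\mathrm T})^{-1}\}\to1/(\tau-1)$. The row space of $X$ is uniformly distributed, so $\beta^{\mathrm T}X^{\mathrm T}(XX^{\mathrm T})^{-1}X\beta\to\|\beta\|^2/\tau$. Given $X$, the rest of the numerator has mean $\sigma^2\mathrm{tr}\{(XX^{\mathrm T})^{-1}\}$ and variance $O_{\mathrm p}(1/n)$. ∎

### S2. Proof of Theorem 1

**Lemma 1.** *Let $\zeta_i=(e_i,z_i^{\mathrm T})^{\mathrm T}\in\mathbb R^{1+d}$ be independent and identically distributed, with $E(\zeta_i\zeta_i^{\mathrm T})=I$ and $\mathrm{var}(\zeta_i^{\mathrm T}A\zeta_i)\leqslant C\|A\|_{\mathrm F}^2$ for all $A$. If $d/n$ has a limit in $(0,1)$, then*

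$$R=\min_\gamma\sum_{i=1}^n(e_i-z_i^{\mathrm T}\gamma)^2=n-d+O_{\mathrm p}(n^{1/2}).$$

*Proof.* Multiplying the $\zeta_i$ by independent random signs, we may take them to be centred.

Let $\lambda$ be the least eigenvalue of $N^{-1}\sum_{i\leqslant N}z_iz_i^{\mathrm T}$, where $d/N\to\rho\in(0,1)$. Theorem 1.5 of Chafaï & Tikhomirov (2018) gives $\liminf E(\lambda)\geqslant(1-\rho^{1/2})^2$ for centred isotropic vectors under two conditions. The squared one-dimensional marginals must be uniformly integrable, and $\mathrm{pr}\{\|Pz_1\|^2\geqslant r+o(r)\}$ must tend to zero uniformly over orthogonal projections $P$ of rank $r\to\infty$. Both follow from our variance bound. That bound also implies the Marchenko–Pastur law (Bai & Zhou, 2008, Theorem 1.1), so $\lambda\leqslant(1-\rho^{1/2})^2+o_{\mathrm p}(1)$. As $\lambda$ is at most a diagonal entry, it is bounded in $L^2$. Hence $\lambda\to(1-\rho^{1/2})^2$ in probability.

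We can therefore divide the indices into a fixed number of blocks such that, for each block $\mathcal I$, with probability tending to one,

$$\sum_{i\notin\mathcal I}z_iz_i^{\mathrm T}\succeq cnI,\qquad\sum_{i\notin\mathcal I}e_i^2\leqslant2n. \tag{S2}$$

Let $M=\sum_iz_iz_i^{\mathrm T}$, let $\hat\gamma$ be the minimizer, and let negative subscripts denote deleted observations. Put

$$w_i=(1+z_i^{\mathrm T}M_{-i}^{-1}z_i)^{-1},\qquad \bar w=(1+\mathrm{tr}\,M^{-1})^{-1},\qquad \xi_i=e_i(e_i-z_i^{\mathrm T}\hat\gamma_{-i})-1.$$

The deletion formulae give $\sum_iw_i=n-d$ and $R=\sum_iw_i(\xi_i+1)$. Hence

$$R-(n-d)=\bar w\sum_i\xi_i+\sum_i(w_i-\bar w)\xi_i.$$

Fix a block $\mathcal I$ and condition on observations outside it that satisfy (S2). For $i\in\mathcal I$ we have $\|\hat\gamma_{-i}\|^2\leqslant\sum_{j\neq i}e_j^2/(cn)$, so $E(\xi_i^2)\leqslant C$. Also,

$$|w_i-\bar w|\leqslant|z_i^{\mathrm T}M_{-i}^{-1}z_i-\mathrm{tr}\,M_{-i}^{-1}|+1/(cn),$$

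which has second moment at most $C/n$. The block's contribution to the second sum is thus $O_{\mathrm p}(n^{1/2})$.

For distinct $i,j\in\mathcal I$, define $\xi_{i,j}$ like $\xi_i$, with $\hat\gamma_{-ij}$ in place of $\hat\gamma_{-i}$. Both variables have mean zero given all observations but the $i$th. Therefore

$$|E(\xi_i\xi_j)|=|E\{(\xi_i-\xi_{i,j})(\xi_j-\xi_{j,i})\}|\leqslant CE\|\hat\gamma_{-i}-\hat\gamma_{-ij}\|^2\leqslant C/n.$$

The last step uses $\hat\gamma_{-i}-\hat\gamma_{-ij}=M_{-i}^{-1}z_j(e_j-z_j^{\mathrm T}\hat\gamma_{-ij})$ and $\|M_{-i}^{-1}z_j\|^2\leqslant1/(cn)$. So $\sum_{i\in\mathcal I}\xi_i=O_{\mathrm p}(n^{1/2})$, and $\bar w\leqslant1$ completes the proof. ∎

*Proof of Theorem 1.* Let $\sigma_\pm^2\leqslant v$ be the variance of the population residual of $y$ on $(1,x^\pm)$. The vectors $x^+$ and $x^-$ are uncorrelated and together determine $x$ linearly, so $\sigma^2=\sigma_+^2+\sigma_-^2-v$.

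Apply Lemma 1 with $e$ the standardized residual, and with $z$ consisting of the constant $1$ and the centred, whitened $x^\pm$. The constant coordinate only adds a linear term to a quadratic form, so the variance bound holds with $C=2\nu$. Thus $s_\pm^2-\sigma_\pm^2=O_{\mathrm p}(vn^{-1/2})$, and the same holds for $s_y^2-v$.

For Gaussian data, each term of (2) is its target times a chi-squared variable divided by its degrees of freedom, which are at least $n-1-p_+$. Adding the three standard deviations gives the variance bound. ∎

### S3. A bound on $V(B)$

Let $\mathcal H$ be the Hilbert space of $\mathbb C^p$-valued power series with square-summable coefficients. The next lemma is the classical Blaschke–Potapov construction (Potapov, 1960).

**Lemma 2.** *Let $\lambda_1,\ldots,\lambda_N$ be distinct points of the open unit disc, and let $g_1,\ldots,g_N$ be nonzero vectors. The span of the functions $f_l(z)=g_l/(1-\bar\lambda_lz)$ has an orthonormal basis $F_1,\ldots,F_N$ with*

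$$\|F_l(z)\|=(1-|\lambda_l|^2)^{1/2}/|1-\bar\lambda_lz|\qquad(|z|=1).$$

*Proof.* We have $\langle h,f_l\rangle=g_l^*h(\lambda_l)$. Starting from $\Theta_0=I$, let $e_l$ be the unit vector along $\Theta_{l-1}(\lambda_l)^*g_l$, and put

$$\Theta_l(z)=\Theta_{l-1}(z)\Big(I-e_le_l^*+\frac{z-\lambda_l}{1-\bar\lambda_lz}e_le_l^*\Big).$$

Each $\Theta_l$ is unitary on the circle, and invertible in the disc except at $\lambda_1,\ldots,\lambda_l$. The function $\Theta_{l-1}h$ is orthogonal to $f_l$ exactly when $e_l^*h(\lambda_l)=0$. By induction, $\{f_1,\ldots,f_l\}^\perp=\Theta_l\mathcal H$. The orthogonal complement of $\Theta_l\mathcal H$ in $\Theta_{l-1}\mathcal H$ is spanned by $F_l=(1-|\lambda_l|^2)^{1/2}\Theta_{l-1}e_l/(1-\bar\lambda_lz)$. ∎

**Lemma 3.** *For $p\geqslant3$ and any positive-definite $B$, we have $\|V(B)\|\leqslant C\|B\|\log^4\{p\kappa(B)\}$, where $C$ is absolute.*

*Proof.* By homogeneity, take $\|B\|=1$. Put $\kappa=\kappa(B)$, $K=\log(p\kappa)$ and $M=B^{-1/2}$. Index coordinates by $0,\ldots,p-1$.

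For real $a$, the number $a^{\mathrm T}V(B)a$ is the squared Hilbert–Schmidt norm of the map $T\mapsto MTa$ on the symmetric Toeplitz matrices, normed by $\|MTM\|_{\mathrm F}\geqslant\|MT\|_{\mathrm F}$. A Hilbert–Schmidt norm can only increase when the norm on the domain is decreased or the domain is enlarged. Hence $a^{\mathrm T}V(B)a\leqslant\ell(a)^2$, where $\ell(a)$ is the Hilbert–Schmidt norm of the same map on all complex Toeplitz matrices, normed by $\|MT\|_{\mathrm F}$.

This space has dimension $N=2p-1$, so $\ell(a)^2\leqslant N\|a\|^2$. We may therefore assume $K\leqslant p/2$. Put $r=e^{-K/p}$, so that $K/p\leqslant1-r^2\leqslant2K/p$.

Write $T=(t_{i-j})$ and extend $t$ periodically with period $N$. For every integer $j$, let $c_j=M(t_{i-j})_{i=0}^{p-1}$. Then

$$\sum_{j=0}^{p-1}\|c_j\|^2=\|MT\|_{\mathrm F}^2,\qquad\|c_j\|^2\leqslant\kappa\|T\|_{\mathrm F}^2\leqslant\kappa\|MT\|_{\mathrm F}^2.$$

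Suppose first that $a$ is supported on $\{s,\ldots,s+h\}$, with $s\leqslant p/2$ and $h\leqslant p/K$. Define $F_T(z)=\sum_{j\geqslant0}r^jc_{s+j}z^j$. Terms with $s+j\geqslant p$ have $j\geqslant p/2$, so

$$\|F_T\|_{\mathcal H}^2\leqslant\{1+\kappa r^p/(1-r^2)\}\|MT\|_{\mathrm F}^2\leqslant2\|MT\|_{\mathrm F}^2. \tag{S3}$$

If $t_i=\omega^{-i}$ with $\omega^N=1$, then $F_T(z)=c_s/(1-r\omega z)$ with $c_s\neq0$. By Lemma 2, the map $T\mapsto F_T$ is injective, and its range has an orthonormal basis whose pointwise norms on the circle are

$$k_\omega(z)=(1-r^2)^{1/2}/|1-r\omega z|.$$

Let $\phi(z)=\sum_{j=0}^ha_{s+j}r^{-j}z^j$, and integrate with respect to the uniform probability measure on the circle. Then $MTa=\int F_T\bar\phi$ and $\int|\phi|^2\leqslant e^2\|a\|^2$. By (S3) and the Cauchy–Schwarz inequality,

$$\ell(a)^2\leqslant2\sum_\omega\Big(\int k_\omega|\phi|\Big)^2\leqslant2e^2\|a\|^2\Big(\int k_1\Big)\sup_{|z|=1}\sum_\omega k_\omega(z).$$

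For $|\theta|\leqslant\pi$ we have $|1-re^{\mathrm i\theta}|\geqslant c(p^{-1}+|\theta|)$. So the integral is at most $C(K/p)^{1/2}\log p$, and the supremum is at most $C(Kp)^{1/2}\log p$. This gives $\ell(a)^2\leqslant CK^3\|a\|^2$.

Reversing the order of the coordinates gives the same bound when $s>p/2$. A general $a$ is a sum of at most $2K$ such vectors with disjoint supports. Since $\ell$ is a seminorm, $\ell(a)^2\leqslant CK^4\|a\|^2$. ∎

### S4. Proof of Theorem 2

*Reduction.* Differencing centres the data and preserves their covariance matrix and (6). By (6), we have $1.5\,\mathrm{tr}\,\Sigma\leqslant b\leqslant3\,\mathrm{tr}\,\Sigma$ with probability tending to one. Condition on such a $b$.

The added noise preserves (6) and replaces $\Sigma$ by the Toeplitz matrix $\Sigma+\lambda I$, where $\lambda=bn^{-3}\leqslant C\|\Sigma\|n^{-2}$. The new coefficient vector $(\Sigma+\lambda I)^{-1}\Sigma\beta$ has norm at most $\|\beta\|$. The new error variance lies in $[\sigma^2,\sigma^2+\lambda\|\beta\|^2]$. It therefore suffices to treat the new model, in which, keeping the old notation,

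$$n^{-3}bI\preceq\Sigma\preceq bI.$$

In particular, $(m+1)2^{-m}bI\preceq\Sigma$.

*Moments of the projection.* Fix any $B\succeq\Sigma$. Write $\tilde A=B^{-1/2}AB^{-1/2}$, $V=V(B)$ and $P=\Pi_B(xx^{\mathrm T})$. Since $\Sigma$ is Toeplitz, $E(P)=\Sigma$. We can write $\tilde P-\tilde\Sigma=\sum_l\xi_l\tilde T_l$, where the $\tilde T_l$ are Frobenius orthonormal and, by (6), $\mathrm{var}(\xi)\preceq\nu I$. For unit vectors $a,a'$, it follows that

$$E\{(\tilde P-\tilde\Sigma)^2\}\preceq\nu\tilde V,\qquad E\|\tilde P\|_{\mathrm F}^2\leqslant(\nu+1)p,\qquad\mathrm{var}(a^{\mathrm T}\tilde Pa')\leqslant\nu. \tag{S4}$$

*The recursion.* Put $G=I/8+\eta_n\tilde V$ and $Z=G^{-1/2}\tilde PG^{-1/2}1(\|\tilde P\|_{\mathrm F}\leqslant n^{3/4})$. By (S4) and the Cauchy–Schwarz and Markov inequalities,

$$\|E(Z)-G^{-1/2}\tilde\Sigma G^{-1/2}\|\leqslant8(\nu+1)p^{1/2}n^{-3/4}\leqslant1/2.$$

Moreover, $\|Z\|\leqslant8n^{3/4}$ and $E(Z^2)\preceq8G^{-1/2}(I+\nu\tilde V)G^{-1/2}\preceq(8\nu/\eta_n)I$.

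For independent centred symmetric $p\times p$ matrices $A_i$ with $\|A_i\|\leqslant L$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that

$$\mathrm{pr}\Big(\Big\|\sum_iA_i\Big\|\geqslant t\Big)\leqslant2p\exp\Big\{-\frac{t^2/2}{\|\sum_iE(A_i^2)\|+Lt/3}\Big\}.$$

So the average of $\lfloor n_0/m\rfloor$ copies of $Z$ is within $1/2$ of its mean, except with probability $2p\exp(-c\log^2n)$.

Apply this successively with $B=B_j$, conditionally on earlier batches, and write $V_j=V(B_j)$. With probability tending to one, $\pm(\hat\Sigma_j-\Sigma)\preceq B_j/8+\eta_nV_j$ at every stage. Hence

$$\Sigma\preceq B_{j+1}\preceq\Sigma+B_j/4+2\eta_nV_j\qquad(j=0,\ldots,m-1). \tag{S5}$$

From now on, condition on the batches of Step 2, assume (S5), and let $B=B_m$.

*Size of $W$.* We claim that $\|B_j\|\leqslant2\|\Sigma\|+2^{-j}b$. If this holds for $j$, then $\kappa(B_j)\leqslant3n^3$. Lemma 3 gives $\eta_n\|V_j\|\leqslant\theta_n\|B_j\|$, with $\theta_n=Cn^{-1}\log^7n\leqslant1/8$. Then (S5) gives $\|B_{j+1}\|\leqslant\|\Sigma\|+\|B_j\|/2$, which proves the claim by induction. Summing over $j$,

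$$\|W\|\leqslant\theta_n\{4\|\Sigma\|+(m+1)2^{-m}b\}\leqslant5\theta_n\|\Sigma\|.$$

The coefficient of $w$ in the population regression of $y$ on $(u,w)$ is $t_*=Q_1^{\mathrm T}B^{1/2}\beta$. By the definition of $Q_1$,

$$\|t_*\|^2\leqslant8\beta^{\mathrm T}W\beta\leqslant C\|\Sigma\|\|\beta\|^2n^{-1}\log^7n. \tag{S6}$$

*Size of $k$.* By (3), there is a subspace of codimension at most $40(m+1)\eta_np$ on which $\eta_na^{\mathrm T}V_ja\leqslant a^{\mathrm T}B_ja/40$ for all $j\leqslant m$. On this subspace, (S5) gives $a^{\mathrm T}B_ja\leqslant2a^{\mathrm T}\Sigma a+2^{-j}b\|a\|^2$ by induction. Summing as before gives $a^{\mathrm T}Wa\leqslant a^{\mathrm T}\Sigma a/8\leqslant a^{\mathrm T}Ba/8$. By the Courant–Fischer theorem, $k\leqslant C\log^4n$.

*Accuracy of $\hat\Omega$.* Iterating (S5) gives

$$B\preceq\tfrac43\Sigma+4^{-m}bI+2\eta_n\sum_{j<m}4^{j+1-m}V_j\preceq2\Sigma+4W.$$

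Thus $\Sigma_u=\mathrm{var}(u)$ satisfies $I/4\preceq\Sigma_u\preceq I$, while $\mathrm{var}(w)\preceq I$. The $D_j$ are independent and symmetric, with mean $D=I-\Sigma_u$ and $\|D\|\leqslant3/4$. Since $\eta_nV_m\preceq W$, (S4) gives

$$E(D_j^2)\preceq\{9/16+\nu/(8\eta_nN_j)\}I\preceq(4/5)^2I,$$

because $\eta_nN_j\geqslant c\log n$. Consequently, for unit $a$,

$$E\|\hat\Omega a\|^2\leqslant25,\qquad E\|\hat\Omega^{\mathrm T}a\|^2\leqslant25,\qquad E\|\hat\Omega\|_{\mathrm F}^2\leqslant25p. \tag{S7}$$

Now use $\Sigma_u^{-1}=\sum_{l\geqslant0}D^l$, the identity

$$D_1\cdots D_l-D^l=\sum_{j=1}^lD^{j-1}(D_j-D)D_{j+1}\cdots D_l,$$

and the last bound in (S4). For unit $a,a'$, the $L^2$ norm of $a^{\mathrm T}(\hat\Omega-\Sigma_u^{-1})a'$ is at most

$$\sum_{l=1}^m(4/5)^{l-1}\sum_{j=1}^l(\nu/N_j)^{1/2}+4(3/4)^{m+1}\leqslant Cn^{-1/2}. \tag{S8}$$

*Accuracy of $\hat\Gamma$.* Let $\Gamma=E(ff^{\mathrm T})-E(fu^{\mathrm T})\Sigma_u^{-1}E(uf^{\mathrm T})$. Take two coordinates $g,g'$ of $f$, rescaled to unit variance. The vectors $a=E(ug)$ and $a'=E(ug')$ have norm at most one. Their estimation errors $h,h'$ in Step 5 are centred, independent of each other and of $\hat\Omega$, and have covariance matrices at most $(\nu/n_0)I$.

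By (S7), the terms $h^{\mathrm T}\hat\Omega a'$, $a^{\mathrm T}\hat\Omega h'$ and $h^{\mathrm T}\hat\Omega h'$ have second moments at most $C/n$, $C/n$ and $Cp/n^2$. The average of $gg'$ has variance at most $\nu/n_0$. Together with (S8), this shows that

$$E\{(\hat\Gamma_{ij}-\Gamma_{ij})^2\}\leqslant C\,\mathrm{var}(f_i)\mathrm{var}(f_j)/n.$$

Let $e_0$, $e_1$ and $E_2$ be the $(y,y)$, $(w,y)$ and $(w,w)$ blocks of $\hat\Gamma-\Gamma$. Then $e_0=O_{\mathrm p}(vn^{-1/2})$, $\|e_1\|^2=O_{\mathrm p}(vk/n)$ and $\|E_2\|=O_{\mathrm p}(kn^{-1/2})=o_{\mathrm p}(\delta_n)$.

*Conclusion.* The function $(1,-t^{\mathrm T})\Gamma(1,-t^{\mathrm T})^{\mathrm T}$ has minimum $\sigma^2$, attained at $t_*$. The objective in (5) exceeds it by $e_0-2e_1^{\mathrm T}t+t^{\mathrm T}E_2t+\delta_n\|t\|^2$. We have $2|e_1^{\mathrm T}t|\leqslant2\|e_1\|^2/\delta_n+\delta_n\|t\|^2/2$. Hence, when $\|E_2\|\leqslant\delta_n/2$,

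$$|\hat\sigma_2^2-\sigma^2|\leqslant|e_0|+2\|e_1\|^2/\delta_n+2\delta_n\|t_*\|^2.$$

The first two terms are $O_{\mathrm p}(vn^{-1/2})$, and (S6) bounds the third. ∎

### S5. Proofs of Theorem 3 and Corollary 1

We use Le Cam's method of two mixtures. Suppose that $v\leqslant2$ under two priors on $\mathcal G(\kappa)$, and that $\sigma^2$ is constant under each, the two values differing by $\Delta_0$. If the total variation distance between the two laws of the data is at most $1/3$, then $r_n(\kappa)\geqslant\Delta_0/4$. Pinsker's inequality gives

$$d_{\mathrm{TV}}\{N(\mu,A),N(\mu,A+\delta I)\}\leqslant\delta\|A^{-1}\|_{\mathrm F}\qquad(\delta\geqslant0). \tag{S9}$$

Part (i) follows by taking $\Sigma=I$, $\beta=0$ and $\sigma^2\in\{1,1+n^{-1/2}/3\}$. It implies part (ii) when $\kappa<80$.

*The example.* Put $q=p-2$ and label the covariates $x_0,\ldots,x_{q+1}$. Let

$$\mathcal A=\{a\in\mathbb R^q:a_{q+1-j}=-a_j\text{ for all }j\},\qquad\mathcal A_0=\{a\in\mathcal A:\|a\|^2\leqslant1/(4q)\}.$$

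The space $\mathcal A$ has dimension $d=\lfloor q/2\rfloor$. For $a\in\mathcal A_0$, consider the stationary Gaussian autoregression with coefficients $a_1,\ldots,a_q$ and unit innovation variance. Since $\sum_j|a_j|\leqslant1/2$, its spectral density $\varphi_a(\theta)=|1-\sum_ja_je^{\mathrm ij\theta}|^{-2}$ lies in $[4/9,4]$. Let $u$ consist of $q$ consecutive terms. Its covariance matrix $\Sigma_a$ has eigenvalues in $[4/9,4]$.

Fix $0<\delta\leqslant s_0\leqslant1/10$. The two hypotheses are $s=s_0$ and $s=s_0+\delta$. Let $y\sim N(0,1)$, $\psi\sim N(0,1-s)$ and $\xi'\sim N(0,s-s_0/2)$ be independent of each other and of $u$. Put $\xi=(s_0/2)^{1/2}y+\xi'$, which has variance $s$, and define

$$x_0=\psi+\xi+a^{\mathrm T}u,\qquad(x_1,\ldots,x_q)=u^{\mathrm T},\qquad x_{q+1}=\psi-\xi-a^{\mathrm T}u.$$

Both $\psi+\xi$ and $\psi-\xi$ are standard normal and independent of $u$. By the antisymmetry of $a$, the vector $(x_1,\ldots,x_{q+1})$ is distributed as $q+1$ consecutive terms of the autoregression. By time reversibility, so is $(x_0,\ldots,x_q)$. The remaining covariance, that of $x_0$ and $x_{q+1}$, is the only one at lag $q+1$. Hence $\Sigma$ is Toeplitz.

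Up to an orthogonal transformation, $x$ is the image of $(2^{1/2}\psi,2^{1/2}\xi,u)$ under a shear. The shear and its inverse have norm at most $1+2^{1/2}\|a\|\leqslant2^{1/2}$, so the eigenvalues of $\Sigma$ lie in $[s_0,8]$. Thus $\kappa(\Sigma)\leqslant8/s_0$ and $\|\beta\|^2\leqslant1/s_0$. Also $\sigma^2=\mathrm{var}(y\mid\xi)=1-s_0/(2s)$, which does not depend on $a$, and

$$\Delta_0=\frac{\delta}{2(s_0+\delta)}\geqslant\frac{\delta}{4s_0}. \tag{S10}$$

Let $U$ be the $n\times q$ matrix of observed values of $u$, and let $H$ be the vector of observed values of

$$(x_0-x_{q+1})/2-(s_0/2)^{1/2}y=a^{\mathrm T}u+\xi'.$$

The data are equivalent to three independent parts: the responses, the values of $\psi=(x_0+x_{q+1})/2$, and $(U,H)$. The first part has the same law under both hypotheses. By (S9), the second contributes at most $2\delta n^{1/2}$ to the total variation distance.

*The prior.* The matrix $U$ carries information about $a$, which must be accounted for. Let $S$ be the shift $(Su)_t=u_{t+1}$, with $(Su)_q=0$. The classical formula for the inverse covariance matrix of an autoregression (Siddiqui, 1958) is

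$$u^{\mathrm T}\Sigma_a^{-1}u=\Big\|u-\sum_{j=1}^qa_jS^ju\Big\|^2-\Big\|\sum_{j=1}^qa_jS^{q-j}u\Big\|^2.$$

It follows by equating the forward and backward factorizations of the density of $2q$ consecutive terms at the point $(u,0)$. The likelihood of $a$ based on $U$ is therefore proportional to

$$\det(\Sigma_a)^{-n/2}\exp(g^{\mathrm T}a-a^{\mathrm T}Qa/2).$$

Here $g_j=\mathrm{tr}(US^jU^{\mathrm T})$, and $Q$ is a symmetric matrix depending only on $U$. Both $\sum_ja_jS^j$ and $\sum_ja_jS^{q-j}$ have squared Frobenius norm at most $q\|a\|^2$, so $\|Q\|\leqslant q\|U\|^2$.

Under both hypotheses, give $a$ the density on $\mathcal A_0$ proportional to

$$\det(\Sigma_a)^{n/2}\exp(-\Lambda n^2\|a\|^2/2),$$

where the constant $\Lambda$ is chosen below. Then $U$ has the same marginal law under both hypotheses. Write $U_-$, $g_-$ and $Q_-$ for the restrictions of $U$, $g$ and $Q$ to $\mathcal A$, in orthonormal coordinates, and put $R=\Lambda n^2I+Q_-$. The determinants cancel. So whenever $R$ is positive definite, the posterior of $a$ given $U$ is exactly $N(R^{-1}g_-,R^{-1})$ conditioned on $\mathcal A_0$.

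*Removing the truncation.* Let $\gamma_j$ be the autocovariances. Since $|\varphi_a(\theta)-1|\leqslant10|\sum_ja_je^{\mathrm ij\theta}|$, Parseval's identity gives $\sum_{j\geqslant1}\gamma_j^2\leqslant25/q$. Given $a$, we have $E(g_j)=n(q-j)\gamma_j$ and $\mathrm{var}(g_j)\leqslant32nq$. Thus $E\|g\|^2\leqslant Cn^3$.

By Markov's inequality and (S1), there is a constant $C_1$ such that, for every $a\in\mathcal A_0$, the following event $\mathcal E$ has probability at least $0.95$:

$$\|U\|^2\leqslant C_1n,\qquad\|g\|\leqslant C_1n^{3/2},\qquad\text{and, if }\tau>2,\quad U_-U_-^{\mathrm T}\succeq(n/C_1)I.$$

The last condition uses $d/n\to\tau/2>1$. The constant $C_1$ does not depend on $\Lambda$.

For large $\Lambda$, on $\mathcal E$, the eigenvalues of $R$ lie in $[\Lambda n^2/2,2\Lambda n^2]$. Under the untruncated normal law we then have $E\|a\|^2\leqslant C/(\Lambda n)$, so the mass outside $\mathcal A_0$ is at most $4qC/(\Lambda n)$. Fix $\Lambda$ so that this is at most $0.05$.

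On $\mathcal E$, the conditional law of $H$ given $U$ is thus within $0.05$, in total variation, of a normal law with mean $U_-R^{-1}g_-$. The covariance matrix of this normal law is

$$A_U=U_-R^{-1}U_-^{\mathrm T}+(s_0/2)I$$

under the first hypothesis, and $A_U+\delta I$ under the second. By (S9), the total variation distance between the two laws of the data is at most

$$2\delta n^{1/2}+0.15+E\{1_{\mathcal E}\min(1,\delta\|A_U^{-1}\|_{\mathrm F})\}. \tag{S11}$$

*Part (ii).* Since $r_n$ is nondecreasing, we may assume $80\leqslant\kappa<\infty$. Take $s_0=8/\kappa$. On $\mathcal E$ we have $\|A_U^{-1}\|_{\mathrm F}\leqslant2\Lambda C_1n^{3/2}$. The choice $\delta=\min\{s_0,n^{-3/2}/(20\Lambda C_1)\}$ makes (S11) less than $1/3$, and (S10) gives the bound.

*Part (iii).* Take $\delta=s_0\{1+(n-d)_+\}^{-1/2}/20$ and let $s_0\to0$ with $n$ fixed. The prior and the law of $U$ do not involve $s_0$. Almost surely on $\mathcal E$, the matrix $U_-R^{-1}U_-^{\mathrm T}$ has exactly $(n-d)_+$ zero eigenvalues, so $\delta\|A_U^{-1}\|_{\mathrm F}$ has a limit of at most $0.1$. By dominated convergence, (S11) is less than $1/3$ for small $s_0$. Since $d=\lfloor p/2\rfloor-1$, (S10) gives the bound. ∎

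*Proof of Corollary 1.* The lower bounds are Theorem 3. The zero estimator gives $r_n(\kappa)\leqslant1$. The other upper bounds follow from Theorem 2 with $\|\Sigma\|\|\beta\|^2\leqslant\kappa v$, and from the Gaussian part of Theorem 1 with Chebyshev's inequality. ∎
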